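# Confidence sets in high dimensional regression below the $n^{-1/4}$ barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $l_2$ confidence sets for a sparse regression vector in high dimension. With Gaussian noise of known variance, an honest confidence set cannot adapt to the sparsity below the radius $n^{-1/4}$. Carpentier (2015) reaches this rate with an implementable method for sub-Gaussian noise. We determine how far it can be improved for a given noise density $f$. Under a mild condition, the optimal rate is an explicit functional of $\sqrt f$. It is $n^{-1/4}$ only if $\sqrt f$ has two square integrable derivatives, and it is $n^{-1/3}$ for Laplace noise. For uniform noise there is no obstruction to adaptation, on any restricted isometry design. For Gaussian designs, we also construct a single confidence ball that is honest for every noise distribution, does not use the variance, and nearly attains these faster rates. For Laplace noise, the exact price of such validity is a factor $\sqrt{\log n}$.

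## 1 Introduction

Suppose that we observe
$$Y_i=\langle X_i,\theta\rangle+\epsilon_i,\qquad i=1,\dots,2n,\tag{1.1}$$
where $\theta\in\mathbb R^p$ is unknown and $p\gg n$. Write $l_0(S)$ for the vectors with at most $S$ non-zero entries. On $l_0(S)$, the lasso has an $l_2$ error of order
$$\Delta_S=\sqrt{S\log(p)/n},$$
and it does not need to know $S$. A confidence set is called honest and adaptive if it covers $\theta$ and has a diameter of this order, again without knowing $S$.

The known constructions estimate the error $s=\|\hat\theta-\theta\|_2$ from held-out residuals. These have variance $\sigma^2+s^2$, where $\sigma^2$ is the variance of the noise. So one needs to know $\sigma^2$, and even then errors below $n^{-1/4}$ are invisible. For Gaussian noise both limitations are unavoidable.

But an estimation error also blurs the noise distribution. If the noise density has a kink or a jump, and this feature is still sharp in the residuals, then the error must be small. How much does this improve confidence sets, and is the improvement available when the noise distribution is unknown? We answer both questions with upper and lower bounds.

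## 2 Literature review

Nickl and van de Geer (2013) treat Gaussian noise of known variance. They construct an honest ball of radius $O(\Delta_S+n^{-1/4})$ and prove that the second term is necessary. To adapt between two sparsities $S_0<S_1$, one must discard the $S_1$-sparse vectors that lie within a margin $\rho$ of $l_0(S_0)$. The optimal margin is $\min(n^{-1/4},\Delta_{S_1})$, unless this quantity is $O(\Delta_{S_0})$, in which case no margin is needed.

Carpentier (2015) obtains these margins with a computationally feasible test. That paper allows approximately sparse vectors, restricted isometry designs and sub-Gaussian noise, including bounded noise. Optimality is deduced from the Gaussian lower bound, so it concerns the worst noise in the class.

The related sharp results that we know of also assume Gaussian noise. They cover detection (Ingster et al., 2010; Carpentier et al., 2018), loss estimation (Cai and Guo, 2018) and sparsity testing (Carpentier and Verzelen, 2021). When the variance is unknown and $S_1\le p^{1/2-\zeta}$, the detection boundary is $\Delta_{S_1}$, which rules out adaptation without a margin (Ingster et al., 2010; Verzelen, 2012). Carpentier and Verzelen (2019, Section 5.1) raise the question of other noise distributions in the sequence model.

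Irregular noise is known to speed up estimation (Ibragimov and Has'minskii, 1981), and Compton and Schramm (2026) study regression estimators that adapt to the noise density. The effect studied here is different, since it also occurs when the Fisher information is finite.

We use several earlier ideas.

- The score $f''/f$ is classical in testing for overdispersion (Cox, 1983).
- Higher order Fisher informations are due to Lions and Toscani (1995); see also Bobkov (2024).
- A Gaussian component is identified from the roughness of the other component in semiparametric deconvolution (Butucea and Matias, 2005).
- One-sided inference can be possible without assumptions on the distribution (Donoho, 1988).

In this paper we construct radii $\hat R$ with $s\le\hat R\lesssim s+r$, and we identify the smallest possible *floor* $r$. Table 1 gives examples. All proofs, except one short one, are in the supplementary material.

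| Noise density | Noise law known | Noise law unknown |
|---|---|---|
| Gaussian | $n^{-1/4}$ | no adaptation |
| Laplace, or $\frac32(1-\lvert x\rvert)_+^2$ | $n^{-1/3}$ | $n^{-1/3}$ |
| Uniform | $n^{-1}$ | $n^{-1}$ |
| Gamma, shape $1\le\gamma<4$ | $n^{-1/\gamma}$ | $n^{-1/\gamma}$ |
| Gamma, shape $4$ | $(n\log n)^{-1/4}$ | $n^{-1/4}$ |
| Gamma, shape $\gamma>4$ | $n^{-1/4}$ | $n^{-1/\gamma}$ |

*Table 1: Optimal floor for Gaussian design and $p\ge n^2$. The middle column is sharp up to constants, and the last up to an arbitrarily small loss in the exponent. The first row was known. In the other rows, earlier methods give $n^{-1/4}$ and require the variance.*

## 3 Setting

An estimator $\hat\theta$ is computed from the observations $n+1,\dots,2n$. We set
$$s=\|\hat\theta-\theta\|_2,\qquad \hat r_i=Y_i-\langle X_i,\hat\theta\rangle\quad(i\le n).$$
The level $\delta\in(0,1/4]$ is fixed. Constants $c,C$ may depend on $\delta$ and on the laws of the noise and the design, but not on $n,p,\theta$ or the sparsity.

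### 3.1 Assumptions on the noise

The noise is independent of the design. Unless stated otherwise, the $\epsilon_i$ are i.i.d. with density $f$, and $\mathbb P_{\theta,f}$ is the law of the data.

Let $g=\sqrt f$, and let $\mu(d\xi)=|\hat g(\xi)|^2d\xi/(2\pi)$, where $\hat g$ is the Fourier transform. This is a probability measure. For $k=1,2$, define
$$\omega_k(t)^2=\int\Big(\frac{t^2\xi^2}{1+t^2\xi^2}\Big)^k\mu(d\xi),\qquad\text{and let } r_n \text{ solve }\ n\,\omega_2(r_n)^2=1.\tag{3.1}$$
The $\omega_k$ are versions of the $L^2$ moduli of smoothness of $g$. They increase continuously from $0$ to $1$. For $\lambda\ge1$,
$$\omega_k(\lambda t)\le\lambda^k\omega_k(t),\qquad \omega_1(t)^2\le\omega_2(t),\qquad \omega_1(t)^2\le t^2I(f)/4,$$
where $I(f)$ is the Fisher information. In particular $r_n=O(n^{-1/4})$. By monotone convergence, $r_n=o(n^{-1/4})$ unless $g$ has two derivatives in $L^2$.

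**Assumption 3.1.** There are $A,\alpha>0$ such that $\omega_2(u)\le A(u/t)^\alpha\omega_2(t)$ for $0<u\le t\le1$.

This holds whenever $\omega_2$ is comparable to a positive power of $t$ times a power of $\log(e/t)$.

**Definition 3.1.** The density $f$ has a *singularity of index $\gamma=2a+1-b$*, where $0\le b\le a$, if for some $x_0$, as $y\to0$,
$$f(x_0+y)=P(y)+\Lambda(y)+o(|y|^a)\qquad\text{and}\qquad f(x_0+y)=O(|y|^b).$$
Here $P$ is a polynomial, and $\Lambda(y)=(c_+\mathbf 1_{y>0}+c_-\mathbf 1_{y<0})|y|^a$ does not agree almost everywhere with a polynomial.

A jump has index $1$. The two densities in the second row of Table 1 have index $3$, and the Gamma density of shape $\gamma\ge1$ has index $\gamma$.

For the Gamma density, $|\hat g|^2\propto(1/4+\xi^2)^{-(\gamma+1)/2}$. Hence $\omega_2(t)^2$ is of order $t^\gamma$, $t^4\log(1/t)$ or $t^4$, according as $\gamma<4$, $\gamma=4$ or $\gamma>4$. The Laplace density has the same $|\hat g|^2$ as the case $\gamma=3$. For the uniform density on $[-1,1]$ and for $\frac32(1-|x|)_+^2$, $|\hat g|^2$ is proportional to $\sin^2(\xi)/\xi^2$ and $\sin^4(\xi/2)/\xi^4$, which gives $t$ and $t^3$.

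### 3.2 Assumption on the design

**Assumption 3.2.** The $X_{ij}$ are i.i.d. with mean $0$ and variance $1$, and $\mathbb Ee^{\lambda X_{11}}\le e^{B^2\lambda^2/2}$ for all $\lambda$.

The design is called Gaussian if $X_{11}\sim\mathcal N(0,1)$. Deterministic designs are treated in Section 5.3. Under Assumption 3.2, $W=\langle X_1,u\rangle$ satisfies
$$\mathbb E|W|^ke^{|W|/t}\le C\|u\|_2^k\qquad\text{for } t\ge\|u\|_2,\ 0\le k\le4,\tag{3.2}$$
with $C$ depending only on $B$.

### 3.3 Adaptive and honest confidence sets

Let $|C_n|_2$ be the diameter of $C_n$, and let $\|u-l_0(S_0)\|_2$ be the distance from $u$ to $l_0(S_0)$. The model with margin $\rho$ is
$$\mathcal P(\rho)=l_0(S_0)\cup\{u\in l_0(S_1):\|u-l_0(S_0)\|_2\ge\rho\}.$$

**Definition 3.2.** A set $C_n$ is *$\delta$-adaptive and honest* for a model $\mathcal P$ and a set of sparsities $\mathcal I$ if, for some constant $E'$, all $S\in\mathcal I$ and all $\theta\in\mathcal P\cap l_0(S)$,
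$$\mathbb P(\theta\in C_n)\ge1-\delta\qquad\text{and}\qquad\mathbb P(|C_n|_2>E'\Delta_S)\le\delta.$$

## 4 From adaptive estimation to adaptive confidence sets

The radii below work for any estimator. To obtain adaptivity, we take one that satisfies
$$\mathbb P(s>E\Delta_S)\le\delta\qquad\text{for all }1\le S\le\bar p,\ \theta\in l_0(S),\tag{4.1}$$
where $E$ is a constant and $E\Delta_{\bar p}\le1$. Under Assumption 3.2 and for noise of finite variance, this is the standard guarantee of the lasso, with $\bar p$ of order $n/\log p$ (Bickel et al., 2009; Rudelson and Zhou, 2013). The square-root lasso achieves it without knowing the variance (Belloni et al., 2011).

We say that a radius $\hat R$ has *floor* $r$ if, for a constant $K$ and all $\theta\in l_0(\bar p)$,
$$\mathbb P(s>\hat R)\le\delta\qquad\text{and}\qquad\mathbb P\big(s\le1,\ \hat R>K(s+r)\big)\le\delta.$$

**Lemma 4.1.** *Assume (4.1), and let $\hat R$ have floor $r$. All balls are centred at $\hat\theta$.*

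*(a) The ball of radius $\hat R$ is $2\delta$-adaptive and honest on $l_0(\bar p)$ for all $S$ with $\Delta_S\gtrsim r$.*

*(b) Let $S_0<S_1\le\bar p$, $m=\min(Kr,E\Delta_{S_1})$ and $\rho\ge2m$. Take the radius $R_1=\min(\hat R,E\Delta_{S_1})$ if $\|\hat\theta-l_0(S_0)\|_2+R_1\ge\rho$, and the radius $E\Delta_{S_0}$ otherwise. This ball is $3\delta$-adaptive and honest for $\mathcal P(\rho)$ and $\{S_0,S_1\}$. If $m\lesssim\Delta_{S_0}$, the radius $R_1$ works with $\rho=0$.*

*Proof.* Part (a) is immediate. For (b), exclude the three exceptional events, so that $s\le R_1\le Ks+m$. This gives the last claim. If $\|\theta-l_0(S_0)\|_2\ge\rho$, the triangle inequality shows that $R_1$ is chosen. If $\theta\in l_0(S_0)$, both radii are at least $s$. In that case $R_1$ is chosen only if $2m\le(K+1)s+m$, and then $R_1\le(2K+1)E\Delta_{S_0}$. ∎

## 5 Adaptive and honest confidence sets for non-Gaussian noise

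### 5.1 Unknown noise distribution

**Construction of the confidence set.** Fix a $C^\infty$ probability density $\nu$ supported in $[1,2]$, and define the wavelet
$$\psi(y)=\int e^{i\xi y}\nu(\xi)\,d\xi.$$
A Gaussian blur of size $s$ erases all wavelet coefficients at scales below $s/\sqrt{2\log n}$. We therefore look for the finest scale at which the residuals have a significant coefficient.

> **Algorithm 1.** Parameter: $\delta$.
>
> 1. Consider the pairs $(t,k)$ with $t=2^{-j}\in[1/n,1]$, $k\in\mathbb Z$ and $|k|\le n\log n$. Let $N$ be their number, and set $L=\log(6N/\delta)$.
> 2. Compute $T_{t,k}=\sum_{i\le n}\psi(\hat r_i/t-k)$ and $Q_{t,k}=\sum_{i\le n}|\psi(\hat r_i/t-k)|^2$.
> 3. Call $t$ *active* if $|T_{t,k}|>2\sqrt{LQ_{t,k}}+6L$ for some $k$.
> 4. Return $\hat R=\sqrt{2\log n}\,\min\{t:\ t\text{ is active}\}$, with $\min\emptyset=\infty$.

Given the residuals, this takes $O(n^2\log^2n)$ evaluations of $\psi$.

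**Main result.**

**Theorem 5.1.** *Let the design be Gaussian and let $\theta\in\mathbb R^p$.*

*(a) For every noise vector independent of the design, $\mathbb P(s\le\hat R)\ge1-\delta$.*

*(b) Suppose that the noise is i.i.d. and that $f$ has a singularity of index $\gamma$. Let $\eta\in(0,1)$ and $n\ge n_0(f,\eta,\delta)$. Outside an event of probability $\delta$, $s\le1$ implies both*
$$\hat R\le\max\Big(\frac{14\,s}{\sqrt\eta},\ 3n^{-(1-\eta)/\gamma}\Big)\qquad\text{and}\qquad\hat R\le C\sqrt{\log n}\,\Big(s+\Big(\frac{\log n}{n}\Big)^{1/\gamma}\Big).$$

**Discussion.** Coverage needs no sparsity, no moments and no independence among the $\epsilon_i$. The singularity only affects the size of the ball, and the algorithm knows neither its position nor its index.

For $\gamma<4$, the floor is polynomially smaller than $n^{-1/4}$. For $\gamma<2$, the choice $\eta=1-\gamma/2$ gives the floor $n^{-1/2}$. A single jump in a noise density of finite variance thus gives adaptation to all $S\le\bar p$, with no margin and no knowledge of the noise. If the rows are $\mathcal N(0,\Sigma)$, the same statements hold for $s=\|\Sigma^{1/2}(\hat\theta-\theta)\|_2$.

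### 5.2 Known noise distribution

**Construction of the confidence set.** When $f$ is known, we can remove all logarithmic losses and allow sub-Gaussian designs. Let $M_t$ denote convolution with $\kappa_t(x)=e^{-|x|/t}/(2t)$. Set
$$h_t=M_t^3f,\qquad\phi_t=\frac{t^2h_t''}{h_t},\qquad j_t=\int\phi_t^2h_t,\qquad V_t=\frac2{nj_t}\sum_{i\le n}(M_t^3\phi_t)(\hat r_i).$$
The statistic $V_t$ estimates $s^2/t^2$, provided that $s$ is already known to be small compared with $t$. So we move from coarse scales to fine ones.

> **Algorithm 2.** Parameters: $f$, $\sigma^2=\mathbb E\epsilon_1^2$, and constants $t_0,\eta_0,K$.
>
> 1. Set $V_0=n^{-1}\sum_{i\le n}\hat r_i^2-\sigma^2$. If $V_0>(\eta_0t_0)^2/4$, return $\hat R=\sqrt{3V_0}$.
> 2. Set $t=t_0$. While $t\ge Kr_n$ and $V_t\le\eta_0^2/16$, replace $t$ by $t/2$.
> 3. Return $\hat R=\eta_0t$.

Under Assumption 3.1, this takes $O(n\log n)$ evaluations of functions of one variable that do not depend on the data.

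**Main result.**

**Theorem 5.2.** *Let Assumptions 3.1 and 3.2 hold, and let $\sigma^2<\infty$. There are $t_0,\eta_0,K$, depending only on $A,\alpha,B,\delta$, such that for $n$ large and all $\theta\in\mathbb R^p$,*
$$\mathbb P\big(s\le\hat R\le\max(7s,Kr_n)\big)\ge1-\delta.$$

### 5.3 Deterministic designs and bounded noise

**Construction of the confidence set.** Suppose that $|\epsilon_i|\le1$. A residual outside $[-1,1]$ is then evidence of an estimation error. For $\gamma\in(0,2]$, set
$$v_i=|\hat r_i|-1,\qquad T=\sum_{i\le n:\ v_i>0}\big(v_i^{2-\gamma}+v_i^2\big),\qquad\hat R^2=K(T+1)/n.$$

**Main result.**

**Theorem 5.3.** *Let the design be deterministic, with*
$$c_m^2\|u\|_2^2\le\frac1n\sum_{i\le n}\langle X_i,u\rangle^2\le C_M^2\|u\|_2^2\qquad\text{for all }u\in l_0(2\bar p).$$
*Let the $\epsilon_i\in[-1,1]$ be independent, with $c_1u^\gamma\le\mathbb P(\pm\epsilon_i>1-u)\le c_2u^\gamma$ for both signs and all $u\in(0,1]$. There are $K,C$, depending only on these constants and $\delta$, such that whenever $\theta,\hat\theta\in l_0(\bar p)$,*
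$$\mathbb P\big(s\le\hat R\le C(s+n^{-1/2})\big)\ge1-\delta.$$

**Comparison with Carpentier (2015).** The design condition is the one used in that paper. Keeping the $\bar p$ largest entries of an estimator at most doubles its error, so the condition on $\hat\theta$ is harmless. For uniform, triangular or truncated Gaussian noise, the margins of Theorems 5.1 and 5.2 there can therefore be replaced by zero. Since $\hat R$ follows the actual error, this applies to the approximately sparse classes of that paper as well.

## 6 Lower bounds

The first bound makes no assumption on the noise density.

**Theorem 6.1.** *Under Assumption 3.2 there is $c>0$, depending only on $B$, with the following property. Let $f$ be any density, let $1\le S\le p$, and suppose that*
$$n\,\omega_2(r)^2\le c\qquad\text{and}\qquad n\,\omega_1(r)^2\le c\,S\log(1+p/S^2).$$
*If $C_n$ has coverage at least $3/4$ at $0$ and at each vector $\theta_U=rS^{-1/2}\mathbf 1_U$ with $|U|=S$, then $\mathbb P_{0,f}(|C_n|_2\ge r)\ge3/10$.*

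Suppose that $p\ge n$ and $\bar p\ge\sqrt n$, and take $S=\lfloor\sqrt n\rfloor$. Since $\omega_1^2\le\omega_2$, Assumption 3.1 shows that both conditions hold when $r$ is a small multiple of $r_n$. The floor in Theorem 5.2 is therefore optimal. The optimal margin follows as well.

**Theorem 6.2.** *Let the assumptions of Theorem 5.2 and (4.1) hold. Suppose that $I(f)<\infty$, that $p\ge n^{1+\zeta}$ for a fixed $\zeta>0$, and that $1\le S_0<S_1\le\bar p$. Set*
$$\rho_n=\min(r_n,\Delta_{S_1}).$$
*For $n$ large, the following statements hold for $\mathcal P(\rho)$ and $\{S_0,S_1\}$.*

*(a) A $3\delta$-adaptive and honest set exists if $\rho\ge C\rho_n$. If $\rho_n\lesssim\Delta_{S_0}$, one exists for $\rho=0$.*

*(b) If $\Delta_{S_0}=o(\rho_n)$ and $\rho\le c\rho_n$, no $\delta$-adaptive and honest set exists.*

The last result concerns sets that are honest for every noise density.

**Theorem 6.3.** *Let the design be Gaussian, and suppose that $\mathbb P_{\theta,h}(\theta\in C_n)\ge3/4$ for all $\theta\in l_0(S)$ and all densities $h$. For $n$ large, $\mathbb P_{0,f}(|C_n|_2\ge r)\ge3/10$ in each of the following cases.*

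*(a) $f$ is the Gamma density of shape $\gamma>2$, $S\log(1+p/S^2)\ge n^{1-2/\gamma}$, and $r=cn^{-1/\gamma}$.*

*(b) $f$ is the Laplace density, $S\log(1+p/S^2)\ge n^{1/3}\log n$, and $r=cn^{-1/3}\sqrt{\log n}$.*

**Discussion.** By Theorems 6.1 and 6.3(a), the exponent $1/\gamma$ in Theorem 5.1 cannot be improved for any $\gamma\ge1$.

The rate in (b) is exact. Run Algorithm 1 with the single pair $(t,k)=(Cn^{-1/3},0)$. The ball is still honest for every noise. Under Laplace noise, its radius is $O(n^{-1/3}\sqrt{\log n})$ with probability $1-\delta$ whenever $s\le t$ (Appendix A).

**Conclusion.** The rate $n^{-1/4}$ reflects the smoothness of the noise. For a known density it is replaced by $r_n$. When the density has a singularity, nearly all of the gain is available without any knowledge of the noise. We have not determined the exact logarithmic cost of adapting to an unknown singularity, nor the optimal floor over all restricted isometry designs when $2<\gamma<4$.

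---

# Supplementary material

## A Proof for Theorem 5.1

**Step 0: Concentration.** Let $z_1,\dots,z_n$ be independent complex variables with $|z_i|\le1$. Put $T=\sum z_i$, $Q=\sum|z_i|^2$ and $v=\mathbb EQ$. Apply Bernstein's inequality to both tails of $\operatorname{Re}T$, $\operatorname{Im}T$ and $Q$. With probability at least $1-6e^{-L}$,
$$|T-\mathbb ET|\le2\sqrt{vL}+L,\qquad|Q-v|\le\sqrt{2vL}+L/3.$$
The second bound gives $\sqrt v\le\sqrt Q+2\sqrt L$. Hence
$$|T-\mathbb ET|\le2\sqrt{LQ}+5L,\qquad Q\le2v+L.\tag{A.1}$$
If the residuals are independent, (A.1) holds for all $N$ pairs with probability at least $1-\delta$.

**Step 1: Coverage.** Condition on $\hat\theta$ and on the whole noise vector. Then $\hat r_i=\epsilon_i+sZ_i$, where the $Z_i$ are independent standard Gaussian variables. Since $\nu$ is supported in $[1,2]$,
$$|\mathbb E\psi(\hat r_i/t-k)|=\Big|\int e^{i\xi(\epsilon_i/t-k)}e^{-s^2\xi^2/(2t^2)}\nu(\xi)\,d\xi\Big|\le e^{-s^2/(2t^2)}.$$
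If $t\sqrt{2\log n}\le s$, this gives $|\mathbb ET_{t,k}|\le1\le L$. On the event (A.1), no such $t$ is active. This proves (a).

From now on we condition on $\hat\theta$ only. Write $\tau=s/t$. We show that, on the event (A.1), every dyadic $t$ satisfying
$$t\le t_1\qquad\text{and}\qquad nt^\gamma\ge C_1Le^{11\tau^2}\tag{A.2}$$
is active, for suitable constants $t_1\le1\le C_1$. Since $\gamma\ge a+1\ge1$, (A.2) implies $t\ge1/n$ and $e^{5\tau^2}\le n$.

**Step 2: The noise has a large coefficient.** Let $k_0$ be an integer nearest to $x_0/t$, and let $z=k_0-x_0/t$. Set
$$\beta=\mathbb E\psi(\epsilon_1/t-k_0)=t\int\psi(y-z)f(x_0+ty)\,dy.$$
The function $\psi$ is a Schwartz function, and all its moments vanish because $\nu$ vanishes near $0$. So the polynomial $P$ contributes nothing to $\beta$.

The remainder $f(x_0+\cdot)-P-\Lambda$ contributes $o(t^{a+1})$. This follows from dominated convergence where $|ty|$ is below a small constant, and from the rapid decay of $\psi$ elsewhere.

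For the term $\Lambda$, insert a factor $e^{-\varepsilon|y|}$ and let $\varepsilon\to0$. Its contribution is
$$t^{a+1}\,\Gamma(a+1)\big(c_+e^{i\pi(a+1)/2}+c_-e^{-i\pi(a+1)/2}\big)\int e^{-i\xi z}\xi^{-a-1}\nu(\xi)\,d\xi.$$
The bracket vanishes only if $c_-=e^{i\pi a}c_+$, which would make $\Lambda$ a polynomial. Since $|z|\le1/2$, the integral has real part at least $2^{-a-1}\cos1$. Hence $|\beta|\ge ct^{a+1}$ for $t\le t_1$.

**Step 3: A nearby coefficient survives the blur.** With $\hat f(\xi)=\mathbb Ee^{i\xi\epsilon_1}$, set
$$\beta_k=\mathbb E\psi(\hat r_1/t-k)=\int e^{-i\xi k}\hat f(\xi/t)\,e^{-\tau^2\xi^2/2}\nu(\xi)\,d\xi.$$
Let $\chi$ be smooth, equal to $1$ on $[1,2]$ and supported in $(0,3)$. On $[0,2\pi]$, expand
$$\chi(\xi)e^{\tau^2\xi^2/2}=\sum_{l\in\mathbb Z}d_le^{-i\xi l}.$$
Then $\beta=\sum_ld_l\beta_{k_0+l}$. Fix an integer $m\ge a+4$. Integration by parts gives $|d_l|\le Ce^{5\tau^2}(1+|l|)^{-m}$.

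The terms with $|l|>n$ contribute at most $Cn^{2-m}\le Ct^{a+1}/n$. So for $n$ large there is $|l|\le n$ such that $k=k_0+l$ satisfies
$$|\beta_k|\ge c\,e^{-5\tau^2}t^{a+1}(1+|l|)^{m-2}.\tag{A.3}$$
Moreover $|k|\le n|x_0|+n+1\le n\log n$, so the pair $(t,k)$ is examined by the algorithm.

**Step 4: Its variance.** Definition 3.1 gives $\mathbb P(|\epsilon_1-x_0|\le u)\le Cu^{b+1}$ for all $u>0$. Also $|\psi(y)|^2\le C\sum_{j\ge0}2^{-j(b+2)}\mathbf 1\{|y|\le2^j\}$. Therefore, for every real $w$,
$$\mathbb E\big|\psi\big((\epsilon_1-x_0)/t-w\big)\big|^2\le Ct^{b+1}(1+|w|)^{b+1}.$$
Take $w=z+l-\tau Z_1$ and average over $Z_1$. This yields
$$v_k:=\mathbb E|\psi(\hat r_1/t-k)|^2\le Ce^{\tau^2}t^{b+1}(1+|l|)^{b+1}.\tag{A.4}$$

**Step 5: Conclusion.** By (A.1), $t$ is active as soon as
$$n|\beta_k|>6\sqrt{Lnv_k}+15L.\tag{A.5}$$
By (A.3) and (A.4), both $n|\beta_k|^2/v_k$ and $n|\beta_k|$ are at least $cnt^\gamma e^{-11\tau^2}$. So (A.2) implies (A.5) when $C_1$ is large.

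For $s\le1$ and $n$ large, (A.2) holds for the smallest dyadic number
$$t\ge(\log n)^{-1/2}\max\big(s\sqrt{22/\eta},\ n^{-(1-\eta)/\gamma}\big),$$
because then $e^{11\tau^2}\le n^{\eta/2}$. This gives the first bound in (b).

If $s\le t_1/2$, (A.2) also holds for the smallest dyadic $t\ge\max(s,(C_1e^{11}L/n)^{1/\gamma})$, which gives the second bound. If $t_1/2<s\le1$, the second bound follows from the first. ∎

**The single-pair version.** Step 1 is unchanged, with $L=\log(6/\delta)$. For $f(x)=e^{-|x|}/2$ we have $\hat f(\xi/t)=t^2/(t^2+\xi^2)$. So $s\le t\le1$ gives $\beta_0\ge e^{-2}t^2/5$. The residuals have a bounded density, so $v_0\le Ct$. Hence (A.5) holds when $nt^3$ is a large constant.

## B Smoothing of the noise density

Write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, and set
$$H(f,h)=\|\sqrt f-\sqrt h\|,\qquad\|v\|_h^2=\int\frac{v^2}{h},\qquad I_k(h)=\|h^{(k)}\|_h^2.$$
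The operator $M=M_t$ satisfies $t^2(Mv)''=Mv-v$. For $v\ge0$,
$$Mv(y+w)\le e^{|w|/t}Mv(y),\qquad Mv\le2M^2v.\tag{B.1}$$
The second inequality holds because $\kappa_1*\kappa_1(x)=(1+|x|)e^{-|x|}/4$. The Cauchy–Schwarz and Minkowski inequalities give, for $h>0$ and $u_1,u_2\ge0$,
$$\|Mv\|_{Mh}\le\|v\|_h,\qquad\Big\|\sqrt{M(u_1^2)}-\sqrt{M(u_2^2)}\Big\|\le\|u_1-u_2\|.\tag{B.2}$$

If $h=M_tG$ for a density $G$, then (B.1) gives $\|v(\cdot-w)\|_h\le e^{|w|/(2t)}\|v\|_h$. When $h$ is $C^k$, Taylor's formula therefore yields
$$\Big\|h(\cdot-w)-\sum_{j<k}\frac{(-w)^j}{j!}h^{(j)}\Big\|_h\le\frac{|w|^k}{k!}e^{|w|/(2t)}I_k(h)^{1/2}.\tag{B.3}$$

**Lemma B.1.** *For every density $f$ and all $t,\lambda>0$, the density $h=M_t^3f$ satisfies:*

*(a) $H(f,h)\le30\,\omega_2(t)$.*

*(b) $t^2I_1(h)\le t^2I_1(M_tf)\le8\,\omega_1(t)^2$.*

*(c) $t^4I_2(h)$ and $t^6I_3(h)$ are at most $600\,\omega_2(t)^2$.*

*(d) $\omega_2(\lambda t)\le30\,\omega_2(t)+\frac12\lambda^2t^2I_2(h)^{1/2}$.*

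*Proof.* By scaling, take $t=1$. We start with a standard computation for the second order Fisher information. Let $u>0$ have two derivatives in $L^2$, with $|u'|\le u$, and put $D=\int u'^4/u^2$. Integrating $(u'^3/u)'$ over the line gives $\int u''u'^2/u=D/3$. By Cauchy–Schwarz, $D\le9\|u''\|^2$. Since
$$I_2(u^2)=4\int\big(u''+u'^2/u\big)^2=4\|u''\|^2+\tfrac{20}3D,$$
we obtain
$$4\|u''\|^2\le I_2(u^2)\le64\|u''\|^2.\tag{B.4}$$

(a) Take $u=Mg$. By Plancherel's identity, $\|u-g\|=\|u''\|=\omega_2(1)$. We have $M(u^2)-u^2=M((u^2)'')$, so (B.2) and (B.4) give
$$\big\|\sqrt{M(u^2)}-u\big\|\le\|M(u^2)-u^2\|_{M(u^2)}\le I_2(u^2)^{1/2}\le8\omega_2(1).$$
With the second part of (B.2), it follows that $H(f,Mf)\le10\omega_2(1)$. As $M$ contracts $H$, $H(f,M^3f)\le3H(f,Mf)$.

(b) We have $(Mf)'(y)=\frac12\int\kappa_1'(z)\big(f(y-z)-f(y+z)\big)dz$ and $|\kappa_1'|=\kappa_1$. Factor the difference of squares and apply Cauchy–Schwarz:
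$$(Mf)'(y)^2\le Mf(y)\int\kappa_1(z)\big(g(y-z)-g(y+z)\big)^2dz.$$
By Plancherel's identity, $I_1(Mf)\le\int8\xi^2(1+4\xi^2)^{-1}\mu(d\xi)\le8\omega_1(1)^2$. The first inequality in (b) follows from (B.2).

(c) We have $(M^2f)''=M(Mf-f)$. The same factorisation and (B.1) give
$$\big((M^2f)''\big)^2\le2(M^2f+Mf)\,M\big[(\sqrt{Mf}-g)^2\big]\le6\,M^2f\cdot M\big[(\sqrt{Mf}-g)^2\big].$$
So $I_2(M^2f)\le6H(f,Mf)^2\le600\omega_2(1)^2$. Both $|h''|$ and $|h'''|$ are at most $M|(M^2f)''|$, and (B.2) concludes.

(d) The multiplier $\lambda^2\xi^2/(1+\lambda^2\xi^2)$ is at most $\min(1,\lambda^2\xi^2)$. Hence $\omega_2(\lambda)\le\|g-\sqrt h\|+\lambda^2\|(\sqrt h)''\|$. Now use (a), and (B.4) with $u=\sqrt h$. The latter applies because $|h'|,|h''|\le h$ by (B.1). ∎

## C Proof for Theorem 5.2

Condition on $\hat\theta$. Then $\hat r_i=\epsilon_i+W_i$, where the $W_i$ are i.i.d. with mean $0$ and variance $s^2$, and are independent of the noise.

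**Step 1: Lower bound on $j_t$.** Choose $\lambda\ge1$ with $30A\lambda^{-\alpha}\le1/2$, and set $t_0=1/\lambda$. For $t\le t_0$, Assumption 3.1 gives $30\omega_2(t)\le\omega_2(\lambda t)/2$. Since $j_t=t^4I_2(h_t)$, Lemma B.1(d) yields
$$j_t^{1/2}\ge\lambda^{-2}\omega_2(\lambda t)\ge\lambda^{-2}\omega_2(t).\tag{C.1}$$

**Step 2: Mean and variance of $V_t$.** Let $s\le t\le t_0$. By the symmetry of $\kappa_t$,
$$\mathbb E(M_t^3\phi_t)(\hat r_1)=\int\phi_t(y)\,\mathbb Eh_t(y-W_1)\,dy.$$
Here $\int\phi_th_t=0$ and $\int\phi_th_t''=j_t/t^2$. Also $|\int\phi_tv|\le j_t^{1/2}\|v\|_{h_t}$ for all $v$. Apply (B.3) with $k=3$, together with (3.2), Lemma B.1(c) and (C.1):
$$\Big|\mathbb EV_t-\frac{s^2}{t^2}\Big|\le Cj_t^{-1/2}s^3I_3(h_t)^{1/2}\le C\frac{s^3}{t^3}.$$
Choose $\eta_0\le1$ so small that
$$\frac{s^2}{2t^2}\le\mathbb EV_t\le\frac{3s^2}{2t^2}\qquad\text{whenever }s\le\eta_0t.\tag{C.2}$$
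By Jensen's inequality and (B.1), the second moment of $(M_t^3\phi_t)(\hat r_1)$ is at most $j_t\,\mathbb Ee^{|W_1|/t}\le Cj_t$. For $t\ge r_n$, (C.1) and Assumption 3.1 then give
$$\operatorname{Var}V_t\le\frac{C}{n\omega_2(t)^2}\le C(r_n/t)^{2\alpha}.$$

**Step 3: A good event.** The last bound sums to at most $CK^{-2\alpha}$ over the scales $t=2^{-j}t_0\ge Kr_n$. So for $K$ large, with probability at least $1-\delta/2$,
$$|V_t-\mathbb EV_t|\le\eta_0^2/32\quad\text{at all these scales that satisfy }s\le\eta_0t.\tag{C.3}$$

Next, $V_0-s^2$ is the sum of the empirical means of $\epsilon_i^2-\sigma^2$, $2\epsilon_iW_i$ and $W_i^2-s^2$. The first tends to $0$ in probability. The other two have standard deviations $O(s/\sqrt n)$ and $O(s^2/\sqrt n)$. Put $d=\eta_0t_0$. For $n$ large, uniformly in $s$, with probability at least $1-\delta/2$,
$$|V_0-s^2|\le s^2/2+d^2/8.\tag{C.4}$$

**Step 4: Conclusion.** Assume (C.3) and (C.4). If $V_0>d^2/4$, then (C.4) gives $s^2\le3V_0\le9s^2$, as required. Otherwise (C.4) gives $s\le\eta_0t_0$.

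The loop preserves the inequality $s\le\eta_0t$. Indeed, if $\eta_0t/2<s\le\eta_0t$, then (C.2) and (C.3) give $V_t>\eta_0^2/16$, and the loop stops. Thus $s\le\hat R$.

If the loop stops because $t<Kr_n$, then $\hat R\le Kr_n$. Otherwise $\mathbb EV_t>\eta_0^2/32$, and (C.2) gives $\hat R\le\sqrt{48}\,s\le7s$. ∎

## D Proof for Theorem 5.3

Condition on $\hat\theta$. Let $w_i=\langle X_i,\theta-\hat\theta\rangle$, and let $T_i$ be the contribution of observation $i$ to $T$. We claim that
$$c_1w_i^2/4\le\mathbb ET_i\le Cw_i^2,\qquad\operatorname{Var}T_i\le Cw_i^2.$$
If $w_i=0$, then $T_i=0$. By symmetry, suppose that $w=w_i>0$. Note that $v_i\le w$.

*Upper bounds.* If $w\le1$, then $T_i\le2w^{2-\gamma}\mathbf 1\{\epsilon_i>1-w\}$, so $\mathbb ET_i\le2c_2w^2$ and $\mathbb ET_i^2\le4c_2w^2$. If $w>1$, then $T_i\le2w^2$, and $T_i$ ranges over an interval of length at most $Cw$.

*Lower bound.* If $w\le2$, then $T_i\ge(w/2)^{2-\gamma}$ on $\{\epsilon_i>1-w/2\}$, an event of probability at least $c_1(w/2)^\gamma$. If $w>2$, then $T_i\ge w^2/4$ on $\{\epsilon_i>0\}$, an event of probability at least $c_1$.

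Let $F=\sum_{i\le n}w_i^2$. By Chebyshev's inequality, with probability at least $1-\delta$,
$$|T-\mathbb ET|\le\sqrt{CF/\delta}\le c_1F/8+C.$$
On this event, $F\le C(T+1)$ and $T\le C(F+1)$. Since $\theta-\hat\theta\in l_0(2\bar p)$, we have $c_m^2ns^2\le F\le C_M^2ns^2$, and the result follows. ∎

## E Proofs of the lower bounds

We use the bound $\mathrm{TV}\le\sqrt{2n}\,H$ for samples of size $2n$. Let $\bar{\mathbb P}_h$ be the average of $\mathbb P_{\theta_U,h}$ over the sets $U$ of size $S$, where $\theta_U=rS^{-1/2}\mathbf 1_U$. The law of $W=\langle X_1,\theta_U\rangle$ does not depend on $U$.

As in Nickl and van de Geer (2013), it suffices to find a density $h$, under which $C_n$ has coverage $3/4$ at each $\theta_U$, such that
$$\mathrm{TV}(\bar{\mathbb P}_h,\mathbb P_{0,f})\le1/5.\tag{E.1}$$
Indeed, under $\mathbb P_{0,f}$ the set $C_n$ then contains both $0$ and some $\theta_U$ with probability at least $1-\frac14-\frac14-\frac15=\frac3{10}$.

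### E.1 A sparse signal looks like additional noise

**Lemma E.1.** *Let $h=M_rG$ for a density $G$, and let $q=\mathbb Eh(\cdot-W)$. There is $c>0$, depending only on $B$, such that $nr^2I_1(h)\le cS\log(1+p/S^2)$ implies $\mathrm{TV}(\bar{\mathbb P}_h,\mathbb P_{0,q})\le1/10$.*

*Proof.* By (B.1) and Jensen's inequality, $q\ge h\,\mathbb Ee^{-|W|/r}\ge h/e$. The likelihood ratio of one observation with respect to $\mathbb P_{0,q}$ is
$$\ell_U(x,y)=h(y-\langle x,\theta_U\rangle)/q(y).$$
By (B.3) with $k=1$ and (3.2), its variance is
$$v=\int\frac{\operatorname{Var}h(y-W)}{q(y)}\,dy\le e\,\mathbb E\|h(\cdot-W)-h\|_h^2\le Cr^2I_1(h).$$

For fixed $y$, $\ell_U$ is a symmetric function, with mean $1$, of the $S$ i.i.d. variables $(x_j)_{j\in U}$. Two copies of such a function that share $J$ arguments have correlation between $0$ and $J/S$ (Hoeffding, 1948, Theorem 5.1). With $J=|U\cap U'|$, this gives $\mathbb E\ell_U\ell_{U'}\le1+vJ/S$.

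For independent uniform $U$ and $U'$, $J$ is hypergeometric. Its moment generating function is at most that of a binomial $(S,S/p)$ variable (Hoeffding, 1963, Theorem 4). Therefore
$$1+\chi^2(\bar{\mathbb P}_h,\mathbb P_{0,q})\le\mathbb Ee^{2nvJ/S}\le\exp\Big(\frac{S^2}p\big(e^{2nv/S}-1\big)\Big).$$
For $c$ small, $2nv/S\le\frac1{30}\log(1+p/S^2)$, and the right side is at most $e^{1/30}$. Finally, $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le1/10$. ∎

### E.2 Proof for Theorem 6.1

Take $h=M_r^3f$. By Lemma B.1(b), Lemma E.1 applies. Since $\mathbb EW=0$, (B.3) with $k=2$ and Lemma B.1(c) give
$$H(q,h)\le\|q-h\|_h\le Cr^2I_2(h)^{1/2}\le C\omega_2(r).$$
Together with Lemma B.1(a), this yields
$$\mathrm{TV}(\bar{\mathbb P}_f,\mathbb P_{0,f})\le\sqrt{2n}\,H(f,h)+\tfrac1{10}+\sqrt{2n}\,H(q,f)\le\tfrac1{10}+C\sqrt n\,\omega_2(r).$$
For $c$ small, this is (E.1) with $f$ on both sides. ∎

### E.3 Proof for Theorem 6.2

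Part (a) follows from Theorem 5.2 and Lemma 4.1.

For (b), let $S=\min(S_1,\lfloor\sqrt n\rfloor)$ and $r=c_0\rho_n$. Since $p\ge n^{1+\zeta}$ and $r_n=O(n^{-1/4})$,
$$\log(1+p/S^2)\ge\frac\zeta{1+\zeta}\log p,\qquad n\rho_n^2\le CS\log p.$$
Also $n\omega_2(r)^2\le A^2c_0^{2\alpha}$ and $n\omega_1(r)^2\le c_0^2n\rho_n^2I(f)/4$. So Theorem 6.1 applies when $c_0$ is small.

The assumption $\Delta_{S_0}=o(\rho_n)$ gives $S_0\le S/2$ for $n$ large. Each $\theta_U$ is then at distance at least $r/\sqrt2$ from $l_0(S_0)$, so it belongs to $\mathcal P(\rho)$ when $\rho\le r/\sqrt2$. An honest set thus has diameter at least $r$ at $\theta=0$, with probability at least $3/10>\delta$. Since $r/\Delta_{S_0}\to\infty$, it is not adaptive. ∎

### E.4 Proof for Theorem 6.3

**Step 1: Reduction.** Let $\Pi$ denote convolution with $\kappa_r*\mathcal N(0,r^2)$. We will construct a density $G$ such that
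$$H(G,f)\le Cr\qquad\text{and}\qquad\sqrt{2n}\,H(\Pi G,f)\le1/10.\tag{E.2}$$
Given such a $G$, take $h=M_rG$, so that $q=\Pi G$. Replacing $f$ by $G$ changes $\omega_1$ by at most $H(G,f)$. As $I(f)<\infty$, Lemma B.1(b) gives $r^2I_1(h)\le Cr^2$. By the assumption on $S$, Lemma E.1 applies when the constant in $r$ is small, and (E.1) follows.

In both cases we take $G=F_+/\int F_+$, where $F$ is a function with $\int F=1$. Then $\|G-F\|_1\le2\int F_-$. We also use the following bound for a density $q=f+u+v$:
$$H(q,f)^2\le4\|u\|_f^2+2\|v\|_1.\tag{E.3}$$
It follows from $(\sqrt q-\sqrt f)^2\le\min\big((q-f)^2/f,\ |q-f|\big)$, by distinguishing whether $|u|\ge|v|$.

**Step 2: Gamma noise.** We use the iterated correction of Kruijer et al. (2010). Let $D=\mathrm{Id}-\Pi$, fix an integer $m>\gamma/4$, and set
$$F=\sum_{j=0}^{m-1}D^jf,\qquad\text{so that}\qquad\Pi F=f-D^mf.$$
The operator $D^j$ is convolution with a signed measure $\lambda_j$. Its moments of order less than $2j$ vanish, and $\int e^{|w|/(2r)}|\lambda_j|(dw)\le C$.

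Let $x\ge r$ and $\ell=x/(1+x)$. We have $|f^{(k)}(x)|\le C_k\ell^{-k}f(x)$ and $f(x-w)\le(1+|w|/r)^{\gamma-1}e^{|w|}f(x)$. The difference between $f(x-w)$ and its Taylor polynomial of degree $2j-1$ in $w$ is therefore at most
$$C|w/\ell|^{2j}(1+|w|/r)^{\gamma-1}e^{|w|}f(x).$$
For $|w|\le\ell/2$ this is Taylor's formula, and for $|w|>\ell/2$ each term is bounded separately. Integrating against $\lambda_j$ gives, for $r\le1/4$ and $1\le j\le m$,
$$|D^jf(x)|\le C(r+r/x)^{2j}f(x)\qquad(x\ge r).$$
So $F\ge0$ on $[Kr,\infty)$ for a large constant $K$ and small $r$. On the remaining half-line,
$$\int_{-\infty}^{Kr}|D^jf|\le\int(Kr+|w|)^\gamma|\lambda_j|(dw)\le Cr^\gamma.$$
Thus $\|G-F\|_1\le Cr^\gamma$.

Apply (E.3) to $\Pi G$ with $u=-\mathbf 1_{[Kr,\infty)}D^mf$. Since $4m>\gamma$,
$$H(\Pi G,f)^2\le C\int_{Kr}^\infty(r+r/x)^{4m}f(x)\,dx+Cr^\gamma\le Cr^\gamma.$$
For $j\ge1$ we also have $\|D^jf\|_1\le Cr^2\|f''\|_1$, and $\|f''\|_1<\infty$ because $\gamma>2$. Hence $H(G,f)^2\le\|G-f\|_1\le Cr^2$. This proves (E.2) for $r=cn^{-1/\gamma}$.

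**Step 3: Laplace noise.** Let $f(x)=e^{-|x|}/2$. For $|w|\le1$,
$$|f(x-w)+f(x+w)-2f(x)|\le Cf(x)\big(w^2+|w|\mathbf 1\{|x|\le|w|\}\big).$$
Let $k$ be an even kernel with $\int k=1$ and $|k(w)|\le\Theta t^{-1}(1+|w|/t)^{-6}$. Splitting the convolution at $|w|=1$ gives $k*f-f=u+v$, with
$$|u|\le C\Theta tf,\qquad\|u\|_f\le C\Theta t^{3/2},\qquad\|v\|_1\le C\Theta t^5.\tag{E.4}$$

Set $t=cn^{-1/3}$, $\tau^2=\log(1/t)/10$ and $r=\tau t$. Let $\chi$ be even and smooth, equal to $1$ near $0$ and supported in $[-2,2]$. Define two kernels by
$$\hat k_0(\xi)=\chi(t\xi),\qquad\hat k_1(\xi)=\chi(t\xi)(1+r^2\xi^2)e^{r^2\xi^2/2}.$$
Six integrations by parts show that (E.4) applies to $k_0$ with $\Theta=C$, and to $k_1$ with $\Theta=Ce^{5\tau^2}=Ct^{-1/2}$.

Take $F=k_1*f$, so that $\Pi F=k_0*f$. For the kernel $k_1$ and small $t$, (E.4) gives $|u|\le f$, and therefore $\int F_-\le\|v\|_1\le Ct^{9/2}$. Now (E.3) and (E.4) yield
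$$H(G,f)^2\le Ct^2\le Cr^2,\qquad H(\Pi G,f)^2\le Ct^3.$$
This proves (E.2) for $c$ small, and $r$ is of order $n^{-1/3}\sqrt{\log n}$. ∎
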